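\documentclass[11pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\it}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{as}{Assumption}

\def\E{{\rm E}}
\def\P{{\rm P}}
\def\R{\mathbb{R}}
\def\la{\lambda}
\def\si{\sigma}
\def\de{\delta}
\def\om{\omega}
\def\ph{{\widehat\phi}}
\def\one{\mathbf{1}}

\title{{\bf A Direct Proof of the Coverage Accuracy of Empirical Bayes Intervals in Adaptively Transformed Mixed Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\bf Abstract.}\ \
In the nested error regression model with an estimated transformation, the main theorem of Sugasawa and Kubokawa (2017) states that the naive empirical Bayes interval for a finite population parameter has coverage error $O(m^{-1})$, where $m$ is the number of areas.
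Their argument combines asymptotic normality of the maximum likelihood estimator, bounds on its moments, an expansion of its conditional bias and a third order expansion of the coverage.
We replace these by one moment inequality, used twice.
It shows that the estimator is within $O(m^{-1})$ of a vector which is exactly unbiased and independent of the target area, and the theorem follows in a few lines.
The original argument tacitly uses an identifiability condition and a smoothness condition, and we state both.
The first cannot be omitted.
The second is shown to be unnecessary for all monotone indicators, and for arbitrary indicators at almost every nominal level.

\section{Introduction}

A common task in small area estimation is to predict a quantity of the form
\begin{equation}\label{mu}
\mu_i=\frac1{N_i}\sum_{j=1}^{N_i}T(Y_{ij}),
\end{equation}
where $Y_{i1},\ldots,Y_{iN_i}$ are the values of the units in the $i$th of $m$ areas, only some of which are sampled, and $T$ is a given Borel function.
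The area mean corresponds to $T(x)=x$, and the poverty measures of Foster et al.\ (1984) to $T(x)=(1-x/z)^{\gamma}\one\{x<z\}$.
Molina and Rao (2010) predicted $\mu_i$ by fitting the nested error regression model of Battese et al.\ (1988) after a fixed transformation of the response.
Sugasawa and Kubokawa (2017), hereafter SK, estimated the transformation as well, and formed an interval from two quantiles of the fitted conditional distribution of $\mu_i$.
Their Theorem 2, the subject of this paper, asserts that the coverage error of this interval is $O(m^{-1})$.

This order is familiar for plug-in prediction limits; see Beran (1990) and Barndorff-Nielsen and Cox (1996).
In linear mixed models, coverage expansions were derived by Chatterjee et al.\ (2008) and Yoshimori and Lahiri (2014), among others.
For nonlinear parameters, Cho and Berg (2022) studied related intervals by simulation.
For the model of SK, the only proof we know is their own.
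It expands the conditional coverage to third order in the estimation error, takes moment bounds from asymptotic normality, and handles the linear term by a conditional bias expansion quoted from Lohr and Rao (2009).

We here give a proof which needs no limit distribution, no bias formula and no third derivative.
Its tool is Lemma \ref{lem:plug}: a random function of the parameter can be bounded at the maximum likelihood estimator by computing its moments at each parameter value as if that value were true.
Two applications show that the estimation error differs by $O(m^{-1})$ from a sum of scores of the \emph{other} areas.
The contribution of that sum to the linear term is exactly zero, by independence.
The lemma is built from known ideas, namely the control of likelihood ratios by Hellinger distances (Ibragimov and Has'minskii, 1981) and the use of Sobolev's inequality for likelihood fields (e.g.\ Yoshida, 2011).
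Deleting one area is also a standard device in this field (Jiang et al., 2002).

The statement of the theorem needs some care.
As printed it is false, because its assumptions allow an unidentified model, and so we add an identifiability condition.
Moreover, SK take the derivatives of the conditional coverage to be bounded on the ground that the coverage itself is bounded, which does not follow.
We first prove the theorem under a weaker form of this smoothness, and then remove it for monotone $T$ at every level and for arbitrary $T$ at almost every level.
At the remaining levels, which the argument of SK does not cover either, we obtain only $O(m^{-1+\eta})$ for every $\eta>0$.

Section \ref{sec:model} sets out the model and the approximation of the estimator.
Section \ref{sec:CI} contains the coverage theorems, and Section \ref{sec:conc} some closing remarks.
All proofs are in the Appendix.

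\section{Adaptively Transformed Mixed Model}\label{sec:model}

\subsection{Model and estimation of structural parameters}

Let $H_\la$ be a family of transformations indexed by $\la$ in an open set $\Lambda\subset\R^q$.
The model is
\begin{equation}\label{model}
H_\la(Y_{kj})=x_{kj}^\top\beta+v_k+\varepsilon_{kj},\qquad j=1,\ldots,N_k,\quad k=1,\ldots,m,
\end{equation}
with fixed $x_{kj}\in\R^p$ and independent $v_k\sim N(0,\tau^2)$ and $\varepsilon_{kj}\sim N(0,\si^2)$.
We observe the vector $y_k$ of the first $n_k$ units of each area, and write $y_s=(y_1,\ldots,y_m)$.
The target area $i$ is fixed, and $Y^*$ is the vector of its non-sampled units.

Put $\phi=(\beta^\top,\tau^2,\si^2,\la^\top)^\top\in\Phi\subset\R^d$.
Let $X_k$ be the matrix of sampled covariates in area $k$, and let $\Sigma_k$ have entries $\tau^2+\si^2\one\{j=j'\}$.
The density $f_k(\cdot\,;\phi)$ of $y_k$ is the $N(X_k\beta,\Sigma_k)$ density at $H_\la(y_k)$ multiplied by $\prod_jH'_\la(y_{kj})$.
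We write $\ell_k=\log f_k$ and $L=\sum_k\ell_k$, and $\ph$ is any measurable maximizer of $L$ on $\Phi$.
Dots denote derivatives in $\phi$, and $\P$ and $\E$ without a subscript refer to the true value $\phi_0$.
The information matrices and the Hellinger distances are
$$
J_k(\phi)=\E_\phi[\dot\ell_k\dot\ell_k^\top],\qquad J=\sum_{k=1}^mJ_k(\phi_0),\qquad
h_k(\phi)^2=\int\big\{f_k(y;\phi)^{1/2}-f_k(y;\phi_0)^{1/2}\big\}^2dy .
$$

\subsection{Assumptions}\label{sec:as}

The first two assumptions are those of SK.
We read their derivatives in $\la$ as continuous, and their constants as locally uniform in $\la$.

\begin{as}\label{as:H}
(Transformations)
\begin{itemize}
\item[1.] $H_\la$ maps a fixed open interval onto $\R$, and $H'_\la>0$.
\item[2.] $H_\la(y)$ and $\log H'_\la(y)$ are twice continuously differentiable in $\la$.
\item[3.] For $\la$ in any compact subset of $\Lambda$, each of $|\partial_\la H_\la(y)|$, $|\partial_\la^2H_\la(y)|$ and $|\partial_\la^2\log H'_\la(y)|$ is at most $C_1\exp(C_2|H_\la(y)|)$, for some constants $C_1,C_2>0$.
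\end{itemize}
\end{as}

\begin{as}\label{as:X}
(Design)
\begin{itemize}
\item[1.] $\phi_0$ lies in the interior of $\Phi$.
\item[2.] $1\le n_k<N_k$, and the $N_k$ are bounded.
\item[3.] The $X_k$ have full column rank and uniformly bounded entries.
\item[4.] $m^{-1}\sum_kX_k^\top\Sigma_k^{-1}X_k$ has a positive definite limit.
\end{itemize}
\end{as}

These alone do not give a valid interval.
For instance, let $n_k=1$, $N_k=2$, $x_{kj}=1$ and $T(x)=x$.
The likelihood then depends on the variances only through $\tau^2+\si^2$, so a maximizer may have $\widehat\si^2$ as small as we please.
As $\widehat\si^2\to0$ the fitted conditional distribution of $\mu_i$ collapses to the point $y_{i1}$, and the coverage tends to zero.
We therefore state the following condition.

\begin{as}\label{as:id}
(Identifiability)
\begin{itemize}
\item[1.] The smallest eigenvalue of $J/m$ is bounded away from zero for large $m$.
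\item[2.] $\Phi$ is a compact convex subset of $\R^p\times[0,\infty)\times(0,\infty)\times\Lambda$, and for every $\eta>0$,
$$\liminf_{m\to\infty}\ \inf_{\phi\in\Phi,\,|\phi-\phi_0|\ge\eta}\ \frac1m\sum_{k=1}^mh_k(\phi)^2>0.$$
\end{itemize}
\end{as}

For the coverage theorems this asks no more than the proof of SK does.
That proof uses $J^{-1}=O(m^{-1})$, which is the first condition, and $\E|\ph-\phi_0|^2=O(m^{-1})$.
By (\ref{hel}) below, the first condition implies the second when $\Phi$ is a small closed ball about $\phi_0$.
The moment bound places a maximizer over any larger set in this ball with probability $1-O(m^{-1})$, so that restriction to the ball changes the coverage by $O(m^{-1})$.
In Appendix A5 we check that, for the dual power and sinh-arcsinh families with $p\ge2$, Assumption \ref{as:id} follows from Assumption \ref{as:X} whenever $\Phi$ is compact and convex.

\subsection{Large sample properties}

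Let $\|\cdot\|_{r,\phi}$ be the $L^r$ norm under $\P_\phi$, and $\|\cdot\|_r=\|\cdot\|_{r,\phi_0}$.
Define
$$
\Delta=\ph-\phi_0,\qquad D=J^{-1}\sum_{k\ne i}\dot\ell_k(\phi_0).
$$
The vector $D$ has mean zero and is independent of all units of area $i$.
The next theorem contains all that we need about the estimator.

\begin{thm}\label{thm:lin}
Under Assumptions \ref{as:H}--\ref{as:id}, for every $r\ge1$,
$$\|\Delta\|_r=O(m^{-1/2}),\qquad \|\Delta-D\|_r=O(m^{-1}).$$
\end{thm}

With Lyapunov's central limit theorem, this gives $J^{1/2}\Delta\to N(0,I_d)$ in distribution.
Thus the asymptotic normality in Theorem 1 of SK comes out as a by-product.

\section{Empirical Bayes Confidence Intervals}\label{sec:CI}

\subsection{Coverage of the naive interval}

Given $y_i$, the non-sampled units have the representation
\begin{equation}\label{cond}
H_\la(Y_{ij})=x_{ij}^\top\beta+\theta+sz_0+\si z_j,\qquad j=n_i+1,\ldots,N_i,
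\end{equation}
where $z_0$ and the $z_j$ are independent standard normal variables, and
$$
\theta=\frac{\tau^2}{\si^2+n_i\tau^2}\sum_{j=1}^{n_i}\{H_\la(y_{ij})-x_{ij}^\top\beta\},\qquad
s^2=\frac{\si^2\tau^2}{\si^2+n_i\tau^2}.
$$
This determines the conditional distribution function $F(\cdot\,;y_i,\phi)$ of $\mu_i$.
SK work with quantiles $Q_a(y_i,\phi)$ at which $F$ equals $a$ exactly and has no atom, so in this subsection we take $F$ to be continuous.
Their naive interval is
\begin{equation}\label{naive}
I^N_\alpha=\big(Q_{\alpha/2}(y_i,\ph),\ Q_{1-\alpha/2}(y_i,\ph)\big).
\end{equation}
Let $G_a(y_i,\phi)=F(Q_a(y_i,\phi);y_i,\phi_0)$ be the true conditional coverage of the upper limit computed from $\phi$.
The proof of SK treats three derivatives of $G_a$ as bounded.
The following is their theorem under a weaker requirement.

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:H}--\ref{as:id} hold.
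For $a=\alpha/2$ and $a=1-\alpha/2$, suppose that on a fixed ball about $\phi_0$ the first two derivatives of $G_a(y_i,\cdot)$ exist and are bounded by a square integrable function of $y_i$.
Then
$$\P(\mu_i\in I^N_\alpha)=1-\alpha+O(m^{-1}).$$
\end{thm}

\subsection{Coverage without smoothness}

For the poverty measures $F$ has atoms, and (\ref{naive}) can fail badly.
If $T(x)=\one\{x<z\}$ and $N_i=n_i+1$, then $\mu_i$ has two possible values given $y_i$, and the open interval between two quantiles contains neither.
The usual remedy is to randomize the end points.
Let $\xi$ be uniform on $(0,1)$ and independent of everything else, and put
$$
\widetilde F(x;\phi)=(1-\xi)F(x-;y_i,\phi)+\xi F(x;y_i,\phi).
$$
Under $\P_\phi$, the variable $\widetilde F(\mu_i;\phi)$ is uniform given $y_i$ (R\"uschendorf, 2009).
For general $T$ we define
\begin{equation}\label{rand}
I^N_\alpha=\{x:\ \alpha/2<\widetilde F(x;\ph)\le1-\alpha/2\}.
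\end{equation}
When $F$ is continuous, (\ref{naive}) and (\ref{rand}) differ by a set which contains $\mu_i$ with probability zero, because the conditional laws of $Y^*$ under different $\phi$ are mutually absolutely continuous.

\begin{thm}\label{thm:gen}
Let Assumptions \ref{as:H}--\ref{as:id} hold.
\begin{itemize}
\item[1.] If $T$ is monotone, then $\P(\mu_i\in I^N_\alpha)=1-\alpha+O(m^{-1})$ for every $\alpha\in(0,1)$.
\item[2.] For any Borel function $T$, the same holds for Lebesgue almost every $\alpha$.
At every $\alpha$ the error is $O(m^{-1+\eta})$ for all $\eta>0$.
\end{itemize}
\end{thm}

The first part covers every $T$ considered by SK, namely the mean and the poverty measures with a given threshold.

\section{Conclusions and Discussion}\label{sec:conc}

The coverage error of the naive interval is of smaller order than the estimation error because the leading part of the latter is centred and independent of the target area.
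We have derived this from one inequality, which involves only two derivatives of the likelihood, each integrated under its own parameter value.
These are the quantities that Assumption \ref{as:H} controls.

We have not decided whether the null set in Theorem \ref{thm:gen} can be removed for non-monotone $T$.
Nor have we treated the bootstrap calibrated interval of SK, for which one needs continuity in $\phi$ of the term of order $m^{-1}$, in addition to a bound on it.

\vspace{0.8cm}
\begin{center}
{\bf Appendix}
\end{center}

Throughout, $m$ is large, $\de=\phi-\phi_0$ and $\om=1+\sqrt m\,|\de|$.
The positive constants $c$ and $C$ may depend on $r$ and on the level $a$, but not on $m$, $k$ or $\phi\in\Phi$.
Theorems \ref{thm:lin} and \ref{thm:main} use two textbook inequalities.
The first is the Marcinkiewicz--Zygmund inequality, in the following form: for independent $W_k$ and $r\ge2$,
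\begin{equation}\label{MZ}
\Big\|\sum_{k=1}^mW_k\Big\|_{r,\phi}\le m\max_k|\E_\phi W_k|+C\sqrt m\max_k\|W_k\|_{r,\phi}.
\end{equation}
The second is Sobolev's inequality: for $r>d$ and $g$ continuously differentiable on $\Phi$,
\begin{equation}\label{sob}
\sup_\Phi|g|^r\le Cm^{d/2}\int_\Phi\big(|g|+m^{-1/2}|\dot g|\big)^rd\phi .
\end{equation}
This is the embedding of $W^{1,r}$ into the bounded continuous functions (Adams and Fournier, 2003, Theorem 4.12), applied on the interior of $\sqrt m\,\Phi$.
Its constant depends on the domain only through the cone in the cone condition, and one cone serves for all these dilations of a convex body.

\vspace{0.4cm}\noindent
{\bf A1. Two lemmas.}\ \ \
The first lemma extracts the usual regularity from the assumptions.

\begin{lem}\label{lem:reg}
For every $r$, $\|\dot\ell_k(\phi)\|_{r,\phi}+\|\ddot\ell_k(\phi)\|_{r,\phi}\le C$.
Moreover, $\E_\phi\dot\ell_k=0$, $\E_\phi\ddot\ell_k=-J_k(\phi)=-J_k(\phi_0)+O(|\de|)$, and $\sum_kh_k(\phi)^2\ge cm|\de|^2$.
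\end{lem}

\begin{proof}
Take $C_1,C_2$ for a compact convex neighbourhood of the values of $\la$ in $\Phi$, and put $e_\la(y)=\exp(C_2|H_\la(y)|)$.
By Assumption \ref{as:H}, $1/e_\la(y)$ is Lipschitz in $\la$ with constant $C_1C_2$.
Hence
\begin{equation}\label{lip}
e_{\la'}(y)\le2e_\la(y)\qquad\text{if }\ |\la'-\la|\le c/e_\la(y).
\end{equation}

The one derivative not bounded by Assumption \ref{as:H} is $b_\la=\partial_\la\log H'_\la$.
We treat its coordinates one at a time, so take $\la$ to be scalar.
For an integer $n$, let $B=\{y:n\le H_\la(y)\le n+1\}$ and $t=c\exp\{-C_2(|n|+1)\}$.
On $B$, Taylor's formula and (\ref{lip}) give $|H_{\la\pm t}-H_\la|\le C$ and $e^{\pm tb_\la}H'_\la\le CH'_{\la\pm t}$.
Integration yields $\int_Be^{t|b_\la|}H'_\la\le C$, and so $\int_B|b_\la|^rH'_\la\le Ce^{C|n|}$.
Summing over $n$ against a normal density, we find that if $H_\la(Y)$ is normal with mean $\nu$ and variance in a fixed compact subset of $(0,\infty)$, then
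\begin{equation}\label{mom}
\E\big[e_\la(Y)^r+|b_\la(Y)|^r\big]\le Ce^{C|\nu|}.
\end{equation}
Now $\ell_k$ is a quadratic in $H_\la(y_k)$ plus $\sum_j\log H'_\la(y_{kj})$.
Thus $|\dot\ell_k|+|\ddot\ell_k|\le C\sum_j\{e_\la(y_{kj})^2+|b_\la(y_{kj})|\}$, and the moment bound follows.

Consequently $\int_A(|\dot f_k|+|\ddot f_k|)\le C(\int_Af_k)^{1/2}$ for every Borel set $A$.
By the theorems of Scheff\'e and Vitali, $\dot f_k$ and $\ddot f_k$ are continuous in $\phi$ in $L^1$.
We may therefore differentiate $\int\psi f_k$ twice under the integral for bounded $\psi$, and $\psi=1$ gives the two identities.
The matrix $J_k$ is Lipschitz because the derivative of $\dot\ell_k\dot\ell_k^\top f_k$ is bounded in $L^1$.
Finally, the second derivative of $f_k^{1/2}$ is bounded in $L^2$, so that
\begin{equation}\label{hel}
h_k(\phi)^2=\tfrac14\de^\top J_k(\phi_0)\de+O(|\de|^3).
\end{equation}
The last assertion follows from Assumption \ref{as:id}.1 for small $|\de|$, and from Assumption \ref{as:id}.2 otherwise.
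\end{proof}

\begin{lem}\label{lem:plug}
Let $R(\phi)$ be a function of $y_s$ and $\phi$, continuously differentiable in $\phi$.
Suppose that for every $r$,
$$\|R(\phi)\|_{r,\phi}+m^{-1/2}\|\dot R(\phi)\|_{r,\phi}\le C\om^C .$$
Then $\|R(\ph)\|_r=O(1)$ for every $r$.
\end{lem}

\begin{proof}
Let $r>d$, $Z=\exp\{L(\phi)-L(\phi_0)\}$ and $W=|R|(1+m^{-1/2}|\dot L|)+m^{-1/2}|\dot R|$.
By Lemma \ref{lem:reg} and (\ref{MZ}),
$$
\E Z^{1/2}=\prod_k(1-h_k^2/2)\le e^{-cm|\de|^2},\qquad \E[ZW^{2r}]=\E_\phi W^{2r}\le C\om^C .
$$
Since $Z(\ph)\ge1$, inequality (\ref{sob}) for $g=Z^{3/(4r)}R$ and the Cauchy--Schwarz inequality give
\[
\E|R(\ph)|^r\le Cm^{d/2}\int_\Phi\E\big[Z^{1/4}\cdot Z^{1/2}W^r\big]d\phi
\le Cm^{d/2}\int_{\R^d}e^{-cm|\de|^2/2}\om^Cd\de=O(1).\qedhere
\]
\end{proof}

\vspace{0.2cm}\noindent
{\bf A2. Proof of Theorem \ref{thm:lin}.}\ \ \
The first bound is Lemma \ref{lem:plug} with $R=\sqrt m\,\de$.
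For the second, we take $R=\sum_kR_k$, where
$$
R_k(\phi)=\dot\ell_k(\phi)-\psi_k+J_k(\phi_0)\de,\qquad
\psi_k=\dot\ell_k(\phi_0)\one\{|\dot\ell_k(\phi_0)|\le\sqrt m\}.
$$
The truncation error $R_k(\phi_0)$ is at most $|\dot\ell_k(\phi_0)|^3/m$ in norm, so $\|R_k(\phi_0)\|_r\le C/m$.
By (\ref{MZ}), the hypothesis of Lemma \ref{lem:plug} follows from
\begin{equation}\label{four}
\|\dot R_k\|_{r,\phi}\le C,\quad
|\E_\phi\dot R_k|\le\frac{C\om}{\sqrt m},\quad
\|R_k\|_{r,\phi}\le\frac{C\om^2}{\sqrt m},\quad
|\E_\phi R_k|\le\frac{C\om^3}m .
\end{equation}

Since $\dot R_k=\ddot\ell_k+J_k(\phi_0)$, the first two bounds are contained in Lemma \ref{lem:reg}.
For the third, let $\psi(y_k,\phi)$ be continuously differentiable in $\phi$, and differentiate $\psi f_k^{1/r}$ along $\phi_t=\phi_0+t\de$.
The inequalities of Minkowski and H\"older give
$$
\|\psi(\phi)\|_{r,\phi}\le\|\psi(\phi_0)\|_r+C|\de|\sup_{0\le t\le1}\big\{\|\dot\psi(\phi_t)\|_{r,\phi_t}+\|\psi(\phi_t)\|_{2r,\phi_t}\big\}.
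$$
With $\psi=\psi_k$ this shows that $\|\psi_k\|_{r,\phi}\le C\om$ for all $r$.
With $\psi=R_k$ it then shows that $\|R_k\|_{r,\phi}\le C/m+C|\de|\om$, which is the third bound.
Next, the function $\phi\mapsto\E_\phi\psi_k$ has value $O(m^{-1})$ and derivative $J_k(\phi_0)+O(m^{-1})$ at $\phi_0$.
Its second derivative at $\phi_t$ is at most $C\|\psi_k\|_{2,\phi_t}\le C\om$.
Hence $\E_\phi R_k=J_k(\phi_0)\de-\E_\phi\psi_k=O(m^{-1}+\om|\de|^2)$, which completes (\ref{four}).

Thus $\|R(\ph)\|_r=O(1)$.
When $\ph$ is interior to $\Phi$, we have $\dot L(\ph)=0$ and $R(\ph)=J\Delta-\sum_k\psi_k$.
By the first part of the theorem, the opposite event has probability smaller than any power of $m^{-1}$, and $|J\Delta-\sum_k\psi_k|\le Cm^{3/2}$ always holds.
Therefore $\|J\Delta-\sum_k\psi_k\|_r=O(1)$.
Since $\sum_k\psi_k-JD=\dot\ell_i(\phi_0)-\sum_kR_k(\phi_0)$ is also bounded in $L^r$, multiplication by $J^{-1}=O(m^{-1})$ finishes the proof. \qed

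\vspace{0.4cm}\noindent
{\bf A3. Proof of Theorem \ref{thm:main}.}\ \ \
The areas are independent, so $\P(\mu_i\le Q_a(y_i,\ph))=\E G_a(y_i,\ph)$.
Let $g(y_i)=\dot G_a(y_i,\phi_0)$.
There is a square integrable $K(y_i)$ such that
$$|G_a(y_i,\phi)-a-g^\top\de|\le K|\de|^2\qquad\text{for all }\phi\in\Phi.$$
This follows from Taylor's formula inside the ball, and from $0\le G_a\le1$ outside it.
As $D$ is centred and independent of $y_i$, we have $\E[g^\top D]=0$.
Hence, by Theorem \ref{thm:lin},
$$
|\E G_a(y_i,\ph)-a|\le\|g\|_2\|\Delta-D\|_2+\|K\|_2\|\Delta\|_4^2=O(m^{-1}).
$$
Subtracting the case $a=\alpha/2$ from the case $a=1-\alpha/2$ gives the result. \qed

\vspace{0.4cm}\noindent
{\bf A4. Proof of Theorem \ref{thm:gen}.}\ \ \
We expand the conditional density $\pi_\phi$ of $Y^*$ given $y_i$, which is smooth in $\phi$ whatever $T$ may be.
Let $\zeta=\dot\pi_{\phi_0}/\pi_{\phi_0}$.
There are positive functions $K(y_i)$ and $K^*(Y^*)$, with all moments finite, such that
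\begin{equation}\label{pi}
|\zeta|\le K+K^*,\qquad \E[\,|\zeta|\mid y_i]\le K,\qquad
\int\big|\pi_\phi-(1+\zeta^\top\de)\pi_{\phi_0}\big|\le K|\de|^2 .
\end{equation}
To see this, put $\bar e_\la=\max_{j\le n_i}e_\la(y_{ij})$.
As in Lemma \ref{lem:reg}, the first two derivatives of $\log\pi_\phi$ are bounded by $C\bar e_\la^{\,2}+C\sum_{j>n_i}\{e_\la(Y_{ij})^2+|b_\la(Y_{ij})|\}$.
By (\ref{cond}) and (\ref{mom}), it follows that $\int(|\dot\pi_\phi|+|\ddot\pi_\phi|)\le C\bar e_\la^{\,C}$.
This gives the first two claims with $K=C\bar e_{\la_0}^{\,C}$.
If $|\de|\le c/\bar e_{\la_0}$, the third follows from Taylor's formula and (\ref{lip}).
Otherwise it follows, after enlarging $C$, from the trivial bound $2+|\de|\int|\dot\pi_{\phi_0}|$.

\medskip\noindent
{\bf (Reduction)}\ \
Fix $a\in(0,1)$, and put
$$
U=\widetilde F(\mu_i;\phi_0),\quad A=\{\widetilde F(\mu_i;\ph)\le a\},\quad G=\P(A\mid y_s),\quad g(u)=\E[\zeta\one\{U\le u\}\mid y_i].
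$$
We have to bound $\E G-a$.
Given $y_s$, both $A$ and $\{U\le G\}$ are lower sets for the lexicographic order on $(\mu_i,\xi)$, so one contains the other.
Both have probability $G$, so they agree almost surely.
Under $\pi_\ph$ the set $A$ has probability $a$.
Hence (\ref{pi}) gives $|a-G-g(G)^\top\Delta|\le K|\Delta|^2$, and therefore
$$
|G-a+g(G)^\top D|\le\rho,\qquad \rho=K(|\Delta|^2+|\Delta-D|).
$$
By Theorem \ref{thm:lin}, $\E\rho=O(m^{-1})$.
If $K|D|\le\rho$, then $|g(G)-g(a)||D|\le\rho$.
If not, then $|G-a|\le2K|D|$.
In both cases,
$$
|G-a+g(a)^\top D|\le2\rho+|D|\,\E\big[\,|\zeta|\one\{|U-a|\le2K|D|\}\mid y_s\big].
$$
Since $D$ is centred and independent of $(y_i,Y^*,\xi)$, we obtain
$$
|\E G-a|\le O(m^{-1})+\E\big[\,|D|\,w_a(2|D|)\big],\qquad
w_a(t)=\E\big[\,|\zeta|\one\{|U-a|\le Kt\}\big].
$$
As $\E|D|^2=O(m^{-1})$, the error is $O(m^{-1})$ whenever $w_a(t)\le Ct$ for all $t>0$.
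Note that $w_a$ does not depend on $m$.

\medskip\noindent
{\bf (Arbitrary $T$)}\ \
Since $U$ is uniform given $y_i$, H\"older's inequality gives $w_a(t)\le\|\zeta\|_{1/\eta}(2t\E K)^{1-\eta}$ for $0<\eta<1$.
This yields the error $O(m^{-1+\eta})$ at every level.
Next, let $\kappa(u,y_i)=\E[\,|\zeta|\mid U=u,y_i]$, extended by zero outside $(0,1)$, and let
$$\kappa^*(a,y_i)=\sup_{t>0}\frac1{2t}\int_{a-t}^{a+t}\kappa(u,y_i)\,du .$$
Then $w_a(t)\le2t\,\E[K\kappa^*(a,y_i)]$.
The Hardy--Littlewood maximal inequality (Stein, 1970, Chapter I) states that $\int(\kappa^*)^2da\le C\int\kappa^2du$.
The right side has expectation at most $C\E|\zeta|^2$, so $\E[K\kappa^*(a,y_i)]$ is finite for almost every $a$.
This proves part 2.

\medskip\noindent
{\bf (Monotone $T$)}\ \
Comparing $K$ with $K^*$, we have
$$
|\zeta|\one\{|U-a|\le Kt\}\le2K\one\{|U-a|\le Kt\}+2K^*\one\{|U-a|\le K^*t\}.
$$
The first term on the right has expectation at most $4t\E K^2$.
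For the second, it suffices to show that
\begin{equation}\label{anti}
\P(|U-a|\le t\mid Y^*)\le Ct\qquad\text{for all }t>0.
\end{equation}

Fix $Y^*$, and let $V=\sum_{j>n_i}T(Y_{ij})$.
Let $V'$ be the same sum for a fresh draw from (\ref{cond}) at $\phi_0$, and put $u_0(\theta)=\P(V'<V)$ and $u_1(\theta)=\P(V'\le V)$.
Then $U=(1-\xi)u_0(\theta)+\xi u_1(\theta)$.
Let $u$ be either of $u_0,u_1$, and let $\chi$ be the indicator of the corresponding event.
A shift of $\theta$ is a shift of $z_0$, and also a common shift of the other $z_j$.
So $u$ is smooth, and
$$u'=s^{-1}\E[z_0\chi]=\si^{-1}\sum_{j>n_i}\E[z_j\chi].$$
In each single variable, $\chi$ is constant or the indicator of a half-line, and all these half-lines point the same way.
For a half-line with end point $x$, the variance of the indicator is at most $\P(z_0>|x|)\le2\varphi(x)$, where $\varphi$ is the standard normal density.
Its covariance with the variable has absolute value $\varphi(x)$.
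By the inequality of Efron and Stein (1981), the variance of $\chi$ is at most the sum of its expected one-variable variances.
Thus
$$u(1-u)\le2(s+\si)|u'|.$$
This step is the Gaussian form of the Margulis--Russo argument; see Keller et al.\ (2012).

Since $u_0'$ and $u_1'$ have one and the same constant sign, and $\partial_\xi U=u_1-u_0\in[0,1]$,
\begin{align*}
U(1-U)&=(1-\xi)u_0(1-u_0)+\xi u_1(1-u_1)+\xi(1-\xi)(u_1-u_0)^2\\
&\le C|\partial_\theta U|+\partial_\xi U.
\end{align*}
Given $Y^*$, the variable $\theta$ is normal with a fixed positive variance, because $\tau_0^2>0$ and $n_i\ge1$, and $\xi$ is an independent uniform variable.
As $U$ is monotone in each of them, a change of variable in each term gives $\E[U(1-U)\one\{|U-a|\le t\}\mid Y^*]\le Ct$.
This proves (\ref{anti}) for $t\le\min(a,1-a)/2$, and for larger $t$ it is trivial. \qed

\vspace{0.4cm}\noindent
{\bf A5. Checking the assumptions.}\ \ \
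This part is not needed for the proofs above.
Let $\Phi$ be compact and convex, and let Assumptions \ref{as:H} and \ref{as:X} hold.
Then Assumption \ref{as:id} follows from two conditions:
\begin{itemize}
\item[(a)] the proportion of areas with $n_k\ge2$ stays away from zero, which is automatic if $p\ge2$;
\item[(b)] no $H_\la$ with $\la\ne\la_0$, and no $v^\top\partial_\la H_{\la_0}$ with $v\ne0$, is an affine function of $H_{\la_0}$.
\end{itemize}
Suppose that Assumption \ref{as:id}.2 fails.
The designs $(n_k,X_k)$ lie in a compact set, and $h_k$ is jointly continuous in the design and $\phi$.
Passing to a subsequence, we get a weak limit of the empirical distributions of the designs, and a point $\phi\ne\phi_0$ which gives the same density as $\phi_0$ for almost every design under this limit.
The marginal distribution of one unit determines the function $\{H_\la(\cdot)-x^\top\beta\}/(\tau^2+\si^2)^{1/2}$, so $\la=\la_0$ by (b).
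The normal means and covariances then agree, and Assumption \ref{as:X}.4 and (a) give $\phi=\phi_0$, a contradiction.
If Assumption \ref{as:id}.1 fails, we get in the same way a unit direction in which the density has zero derivative at $\phi_0$.
Differentiating the same quantities shows that all components of this direction vanish, again a contradiction.

The dual power family is $\sinh(\la x)/\la$ with $x=\log y$ and $\la>0$.
The sinh-arcsinh family is $\sinh(\la_2x-\la_1)$ with $x=\sinh^{-1}y$ and $\la_2>0$.
In both, the derivatives in Assumption \ref{as:H}.3 are bounded by polynomials in $|H_\la|$, locally uniformly in $\la$.
Condition (b) follows from the linear independence of the functions $e^{tx}$ and $xe^{tx}$, $t\in\R$.

SK also use the dual power family with an estimated shift, whose domain moves with the parameter.
There the density vanishes at the moving end point faster than any power of the distance to it, while the derivatives of its logarithm grow only like powers.
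Hence $Z^{3/(4r)}R$, $\psi f_k^{1/r}$ and the densities remain smooth in $\phi$ when extended by zero, and $1/e_\la$ remains Lipschitz.
The proofs then apply with $\E[ZW^{2r}]\le\E_\phi W^{2r}$ in place of equality.

\vspace{0.6cm}
\begin{center}
{\bf References}
\end{center}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Adams, R. A. and Fournier, J. J. F. (2003). {\it Sobolev Spaces}, 2nd ed. Academic Press.
\item Barndorff-Nielsen, O. E. and Cox, D. R. (1996). Prediction and asymptotics. {\it Bernoulli}, 2, 319--340.
\item Battese, G. E., Harter, R. M. and Fuller, W. A. (1988). An error-components model for prediction of county crop areas using survey and satellite data. {\it J. Amer. Statist. Assoc.}, 83, 28--36.
\item Beran, R. (1990). Calibrating prediction regions. {\it J. Amer. Statist. Assoc.}, 85, 715--723.
\item Chatterjee, S., Lahiri, P. and Li, H. (2008). Parametric bootstrap approximation to the distribution of EBLUP and related prediction intervals in linear mixed models. {\it Ann. Statist.}, 36, 1221--1245.
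\item Cho, Y. and Berg, E. (2022). Alternative mean square error estimators and confidence intervals for prediction of nonlinear small area parameters. arXiv:2210.12221.
\item Efron, B. and Stein, C. (1981). The jackknife estimate of variance. {\it Ann. Statist.}, 9, 586--596.
\item Foster, J., Greer, J. and Thorbecke, E. (1984). A class of decomposable poverty measures. {\it Econometrica}, 52, 761--766.
\item Ibragimov, I. A. and Has'minskii, R. Z. (1981). {\it Statistical Estimation: Asymptotic Theory}. Springer.
\item Jiang, J., Lahiri, P. and Wan, S.-M. (2002). A unified jackknife theory for empirical best prediction with M-estimation. {\it Ann. Statist.}, 30, 1782--1810.
\item Keller, N., Mossel, E. and Sen, A. (2012). Geometric influences. {\it Ann. Probab.}, 40, 1135--1166.
\item Lohr, S. L. and Rao, J. N. K. (2009). Jackknife estimation of mean squared error of small area predictors in nonlinear mixed models. {\it Biometrika}, 96, 457--468.
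\item Molina, I. and Rao, J. N. K. (2010). Small area estimation of poverty indicators. {\it Canad. J. Statist.}, 38, 369--385.
\item R\"uschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. {\it J. Statist. Plann. Inference}, 139, 3921--3927.
\item Stein, E. M. (1970). {\it Singular Integrals and Differentiability Properties of Functions}. Princeton University Press.
\item Sugasawa, S. and Kubokawa, T. (2017). Adaptively transformed mixed model prediction of general finite population parameters. arXiv:1705.04136.
\item Yoshida, N. (2011). Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. {\it Ann. Inst. Statist. Math.}, 63, 431--479.
\item Yoshimori, M. and Lahiri, P. (2014). A second-order efficient empirical Bayes confidence interval. {\it Ann. Statist.}, 42, 1233--1261.
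\end{list}}

\end{document}
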